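# Faster Differentiable Algorithms for Marginalising Changepoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Che, Lee and Yang marginalise the changepoints of a time-series model with $m$ segments and $n$ steps in $O(mn)$ time. We give algorithms that compute the same likelihood and its gradient to a prescribed accuracy, and that are polynomially faster when the data come from the model. For exponential families of fixed dimension with bounded parameters, we preprocess the data once in $n^{1+o(1)}$ time. Each later evaluation has inverse-polynomial error on every input, never costs more than $O(mn)$, and costs only $m^2n^{o(1)}$ with high probability. If accuracy too is required only with high probability, the cost falls to $m^{3/2}n^{o(1)}$. For general models, including non-Markovian ones, $O(n\sqrt m)$ time suffices at any fixed accuracy and confidence, and we prove that this is optimal.

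## 1 Introduction

A changepoint model cuts a time series into segments and gives each segment its own parameter. The cuts are discrete, so gradient-based methods such as Hamiltonian Monte Carlo (HMC) need them to be summed out. Lim et al. (2020, Theorems 4 and 5) compute this sum with a differentiable $O(mn)$-time algorithm. We know of no earlier or later algorithm with a better bound and a guaranteed error. The cost is paid again whenever the segment parameters change, and hence at every step of HMC.

In this paper, we lower that cost by a polynomial factor. Some relaxation is unavoidable, because general models require $\Omega(mn)$ density evaluations in the worst case (Theorem 3). We allow a small error, and we analyse data drawn from the model at arbitrary segment parameters. The parameters may repeat or be arbitrarily close, and segments may be arbitrarily short. The results are listed below, where "w.h.p." refers to the draw of the data.

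| Result | Models | Accuracy | Time per evaluation |
|---|---|---|---|
| Lim et al. | general | exact | $O(mn)$ |
| Theorem 2 | general | error $\varepsilon$ with probability $1-\delta$ | $O\big(n\sqrt{m\log(1/\varepsilon\delta)}\big)$ |
| Theorem 9(a) | exponential families | error $1/\mathrm{poly}(n)$ on **every** input | $m^2n^{o(1)}$ w.h.p., $O(mn)$ always |
| Theorem 9(b) | exponential families | error $1/\mathrm{poly}(n)$ w.h.p. | $m^{3/2}n^{o(1)}$ w.h.p. |

Our algorithms use $n^{1+o(1)}$ preprocessing that does not depend on the segment parameters. In the last two rows, later evaluations need not read the series again. Even a single evaluation, preprocessing included, takes almost linear time for $m\le n^{2/3}$ in the last row. Gradients are obtained by automated differentiation and have error bounds of their own.

The main idea is to cut the series into homogeneous blocks, in each of which many changes are unlikely. The contribution of a few changes to a block can be interpolated from a small table. One further number per block bounds both the interpolation error and the contribution of many changes. These numbers yield a computable error certificate. Its integral over all data sets is tiny, so it is rarely large compared with the likelihood.

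We treat general models in §2 and exponential families in §3. In §4, we show that the time bounds apply along HMC trajectories. Earlier work is discussed in §5.

## 2 Marginalisation Algorithm

We use the model of Lim et al. It has data $x=x_{1:n}$, latent parameters $z=z_{1:m}$, positive weights $w=w_{1:n}$, and changepoints $0=\tau_0<\dots<\tau_m=n$. Let $s_t$ be the index $i$ with $\tau_{i-1}<t\le\tau_i$, and let $p_{i,t}\triangleq P(x_t\mid x_{1:t-1},z_i)$. The quantity to compute is

$$
P(x\mid z,w)=\sum_\tau P(\tau\mid w)\prod_{t=1}^n p_{s_t,t},
\qquad P(\tau\mid w)\propto\prod_{i=1}^{m-1}w_{\tau_i}.
$$

We assume $2\le m<n$, since otherwise the sum has one term. Real arithmetic, comparisons and elementary functions have unit cost, as does the evaluation of any single $p_{i,t}$. (Lim et al. need the latter only in an amortised sense.) Throughout, $\varepsilon,\delta\in(0,1/2)$.

We first rewrite the prior. For $\lambda>0$, put $\pi_t\triangleq\lambda w_t/(1+\lambda w_t)$ for $t<n$, and $\pi_n\triangleq0$. Let $\xi_t\sim\mathrm{Bernoulli}(\pi_t)$ be independent. Conditioned on $\sum_t\xi_t=m-1$, the positions of the ones have the prior law of $\tau_{1:m-1}$. Write $W_0$ for the probability of this condition. Define bidiagonal $m\times m$ matrices by

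$$
M_t(i,i)\triangleq(1-\pi_t)p_{i,t},\qquad M_t(i,i+1)\triangleq\pi_tp_{i,t}.
$$

Expanding their product gives

$$
P(x\mid z,w)=Z/W_0,\qquad Z\triangleq(M_1\cdots M_n)(1,m). \tag{1}
$$

Evaluating (1) by vector–matrix products takes $O(mn)$ time. We call this the *exact recursion*.

The next proposition, proved in the Appendix, confines the segment index to a narrow band.

**Proposition 1.** *From $m$ and $w$, one can compute in $O(n\log^3n)$ time a value $\lambda$ and the corresponding $W_0$ such that $\sum_t\pi_t\le m$ and $W_0\ge1/n$. Given $\beta\in(0,1/2)$, one can also compute in that time intervals $\mathcal B_t\subseteq\{1,\dots,m\}$ of size $O(\sqrt{m\log(1/\beta)})$ such that, with prior probability at least $1-\beta$, $s_t\in\mathcal B_t$ for all $t$.*

We fix this $\lambda$ from now on.

> **Algorithm 1** (general models).
> 1. Compute $W_0$ and the intervals $\mathcal B_t$ for $\beta=\varepsilon\delta$.
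> 2. Run the exact recursion, keeping only the coordinates in $\mathcal B_t$ before multiplying by $M_t$. Call the result $Z_{\mathcal B}$.
> 3. Return $\hat P\triangleq Z_{\mathcal B}/W_0$.

**Theorem 2.** *After line 1, Algorithm 1 runs in $O(n\sqrt{m\log(1/\varepsilon\delta)})$ time. Its output is a polynomial in the $p_{i,t}$ and is at most $P(x\mid z,w)$. For every $z$ and $w$, if $x\sim P(\cdot\mid z,w)$, then with probability at least $1-\delta$,*

$$\hat P\ge(1-\varepsilon)P(x\mid z,w).$$

*If the $p_{i,t}$ are positive and differentiable, then on the same event*

$$\|\nabla\log\hat P-\nabla\log P(x\mid z,w)\|_1\le2\varepsilon\sum_t\max_i\|\nabla\log p_{i,t}\|_1 .$$

*The gradient may be taken with respect to $x$, $z$ or any parameters of the emission densities.*

*Proof.* Step $t$ costs $O(|\mathcal B_t|)$ additions and multiplications, and the band depends on neither $x$ nor $z$. The ratio $Z_{\mathcal B}/Z$ is the posterior probability that the segmentation stays in the band. Its expectation over $x$ is the prior probability of that event, which is at least $1-\varepsilon\delta$. Markov's inequality applied to $1-Z_{\mathcal B}/Z$ gives the first bound.

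The vector $\nabla\log Z$ is the posterior mean of $\sum_t\nabla\log p_{s_t,t}$, and $\nabla\log Z_{\mathcal B}$ is the same mean conditioned on the band. The two laws are within total variation distance $\varepsilon$, which gives the second bound. ∎

### 2.1 Optimality

**Theorem 3.** *Let $2\le m\le n/2$, $w_t=1$ and $z_i=i$. Consider a randomised algorithm that knows $x,z,w$ and learns about the emission model only by querying at most $Q$ values $p_{i,t}$. Say that it succeeds if it outputs $P(x\mid z,w)$ within a factor $2$.*

*(a) If, for every model, it succeeds with probability at least $2/3$ when $x$ is drawn from that model, then $Q=\Omega(n\sqrt m)$.*

*(b) If it succeeds with probability at least $2/3$ for every model and every $x$, then $Q=\Omega(mn)$.*

*Proof.* (a) Let $\mathcal T\triangleq\{t:1/4\le(t-1)/(n-1)\le3/4\}$, and take $\pi_u=(m-1)/(n-1)$ for $u<n$. For $t\in\mathcal T$, the sums $\sum_{u<t}\xi_u$ and $\sum_{u\ge t}\xi_u$ are independent binomials of variance $\Theta(m)$. Their atoms are $O(m^{-1/2})$, while $W_0=\Omega(m^{-1/2})$. Hence $P(s_t=i\mid w)=O(m^{-1/2})$ for all $i$.

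Choose $\vartheta\le1/|\mathcal T|$ with $(1-\vartheta)^{|\mathcal T|}=1/2$. Define a random model by drawing independent uniform keys $c_{i,t}\in\{1,\dots,N\}$. In this model, each $t\in\mathcal T$ is independently *marked* with probability $\vartheta$. A marked step emits $c_{s_t,t}$, and every other step emits a uniform symbol. Thus

$$p_{i,t}=(1-\vartheta)/N+\vartheta\cdot[x_t=c_{i,t}]\quad(t\in\mathcal T),$$

and $p_{i,t}=1/N$ elsewhere. Call a cell $(i,t)$ *hot* if $t\in\mathcal T$ and $x_t=c_{i,t}$. Except with probability $mn/N$, the hot cells are exactly the $(s_t,t)$ with $t$ marked.

Without hot cells, the likelihood is a constant $P_0$. With a mark, it is at least $2^{-n}\vartheta NP_0$, which exceeds $4P_0$ for large $N$.

Averaged over the keys, $x$ is uniform and independent of $\tau$ and the marks. Run the algorithm on $x$, answering as though no cell were hot. Its queries and output are then independent of $\tau$ and the marks. A mark exists with probability $1/2$, so this output is wrong with probability at least $1/2-mn/N$.

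The real run is identical unless a queried cell is hot, which has probability at most $O(Q\vartheta/\sqrt m)+mn/N$. Letting $N\to\infty$ gives $Q\vartheta/\sqrt m=\Omega(1)$. Since $\vartheta=O(1/n)$, the claim follows.

(b) Use the same densities with $\mathcal T=\{1,\dots,n\}$, and fix $x$. With probability $1/2$, choose keys that make no cell hot. Otherwise, make just one cell hot, chosen uniformly from the $m(n-m+1)$ cells that lie on some segmentation. The same comparison of runs gives $Q=\Omega(m(n-m+1))$. ∎

## 3 Marginalisation for Exponential Families

To go below $n\sqrt m$, we use the form of the emissions. Let

$$P(x_t\mid x_{1:t-1},\theta)=p(x_t\mid\theta)=h(x_t)\exp\big(\langle\theta,T(x_t)\rangle-A(\theta)\big),$$

where $\theta$ ranges over a box of fixed dimension $d$. After an affine change of coordinates, the box is $\Theta=[0,1]^d$. We take $z\in\Theta^m$ and $h(x_t)>0$, and assume that $h,T,A,\nabla A$ can be evaluated at unit cost.

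We measure regularity by a known number $\Gamma\ge2$. Let $\Omega\subset\mathbb C^d$ consist of the points whose coordinates all lie within $1/\Gamma$ of $[0,1]$. We require:

1. $A$ is holomorphic on a neighbourhood of $\Omega$, and $\|\nabla^2A\|\le\Gamma$ on $\Omega$.
2. At the real points $\theta$ of $\Omega$, $p(\cdot\mid\theta)$ is a density and $\nabla^2A(\theta)\succeq\Gamma^{-1}I$.

By compactness, such a $\Gamma$ exists for every minimal exponential family and every closed box in the interior of its natural parameter space. Unmarked norms are Euclidean or operator norms, and hidden constants depend only on $d$.

Set

$$L\triangleq\lceil C_0\log(n\Gamma/\varepsilon\delta)\rceil,\qquad H\triangleq C_1\Gamma^3L,$$

where the constants $C_1$ and then $C_0$ are fixed in Proposition 8. Let $k\in\{1,\dots,L\}$ be a parameter.

For an interval $I$ of steps, put $f_I(\theta)\triangleq\prod_{t\in I}p(x_t\mid\theta)$, with $f_\emptyset=1$. A pattern $\xi_J$ with $j$ ones cuts an interval $J$ into consecutive pieces $I_0,\dots,I_j$, the last possibly empty. Define

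$$G_{J,j}(\theta_0,\dots,\theta_j)\triangleq\sum_{\xi_J\text{ with }j\text{ ones}}\Pr(\xi_J)\prod_{a=0}^jf_{I_a}(\theta_a),$$

where $\Pr$ is the unconditioned Bernoulli law. The matrix $M_J\triangleq\prod_{t\in J}M_t$ is upper triangular, and

$$M_J(i,i+j)=G_{J,j}(z_i,\dots,z_{i+j}). \tag{2}$$

### 3.1 Approximation of one block

A *dyadic interval* is a subset of $\{1,\dots,n\}$ of the form $\{a2^l+1,\dots,(a+1)2^l\}$. There are at most $2n$ of them.

To each dyadic $J$ we assign a *centre* $c_J$ in the grid $\mathcal C\triangleq\{0,1/n,\dots,1\}^d$, within $O(1/n)$ of the maximiser of $f_J$ on $\Theta$. The function $-\log f_J$ is strongly convex with condition number at most $\Gamma^2$. So projected gradient descent and rounding find $c_J$ in $O(|J|+\Gamma^2\log n)$ time.

Write $Y_I(c)\triangleq\sum_{t\in I}(T(x_t)-\nabla A(c))$. We call $J$ *homogeneous* if

$$\|Y_I(c_J)\|\le H\sqrt{|I|}\quad\text{for all dyadic }I\subseteq J.$$

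This can be checked in $O(|J|)$ time.

For $c\in\mathcal C$, we partition $\Theta$ into cubes that shrink towards $c$. Starting from $\Theta$, split a cube of side $\sigma$ into $2^d$ equal cubes whenever its distance from $c$ is below $8d\Gamma\sigma$ and $\sigma>\sigma_0\triangleq1/(2d\Gamma n)$. Only $O(\Gamma^d)$ cubes of each size are split. Hence there are $O(\Gamma^dL)$ final cubes, each of side at least $\sigma_0/2$.

For a box $K$, let $K^*$ be the set of complex points whose $a$-th coordinate is within $2\sigma_a$ of the $a$-th side of $K$, where $\sigma_a$ is the length of that side.

**Proposition 4.** *Let $J$ be homogeneous, $c=c_J$, and $K$ a final cube for $c$. For every interval $I\subseteq J$ and every $\omega\in K^*$,*

$$|f_I(\omega)|\le e^Bf_I(c),\qquad B\triangleq49H^2\Gamma+1.$$

*Proof.* The side $\sigma$ of $K$ is at most $1/(2\Gamma)$, so $K^*\subseteq\Omega$. The interval $I$ is a disjoint union of dyadic intervals, at most two of each length. Summing a geometric series gives $\|Y_I(c)\|\le7H\sqrt{|I|}$.

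Write $\omega=\theta+\mathrm iy$ and $\Delta=\|\theta-c\|$. Taylor's theorem and the two conditions on $A$ give

$$\operatorname{Re}A(\omega)\ge A(c)+\langle\nabla A(c),\theta-c\rangle+\frac{\Delta^2}{2\Gamma}-\frac{\Gamma\|y\|^2}{2}.$$

Therefore

$$
\begin{aligned}
\log\frac{|f_I(\omega)|}{f_I(c)}
&\le7H\sqrt{|I|}\,\Delta-\frac{|I|\Delta^2}{2\Gamma}+\frac{\Gamma|I|\|y\|^2}{2}\\
&\le49H^2\Gamma+|I|\left(\frac{\Gamma\|y\|^2}{2}-\frac{\Delta^2}{4\Gamma}\right).
\end{aligned}
$$

We have $\|y\|\le2\sqrt d\,\sigma$. If $\sigma\le\sigma_0$, the last term is at most $1$. Otherwise $\Delta\ge(8d\Gamma-2\sqrt d)\sigma\ge6d\Gamma\sigma$, and the last term is nonpositive. ∎

Thus one partition serves subintervals of all lengths. We combine this with a standard estimate, proved in the Appendix.

**Proposition 5.** *Let $K\subset\mathbb R^D$ be a box with side lengths in $[\sigma,1]$. Let $g$ be real on $K$, holomorphic near $K^*$, and bounded by $b$ in modulus on $K^*$. Interpolate $g$ on the product grid with $q\ge2$ Chebyshev nodes per coordinate. On $K$, both the error and the $\ell_1$ norm of its gradient are at most $D^2q^D2^{-q}b/\sigma$. The interpolant is bounded by $q^D$ times the largest modulus of $g$ at a node.*

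Choose $q=(\Gamma L)^{O(1)}$ such that, for $D=d(L+1)$,

$$D^2q^D2^{-q}e^{B(L+1)}\cdot2/\sigma_0\le e^{-L}. \tag{3}$$

Let $\mathcal N_c$ list the $q^d$ nodes of every final cube for $c$, followed by $c$ itself. Choose $R=(\Gamma L)^{O(1)}$ with $q^d|\mathcal N_c|\le R$ for all $c$.

The *table* of a homogeneous $J$ holds $G_{J,j}(\nu)$ for all $j\le k$ and $\nu\in\mathcal N_{c_J}^{j+1}$. By (2), each entry takes $O(k|J|)$ time to compute.

Given $z$, assign each $z_i$ to a final cube containing it, with a fixed rule for ties. For $0\le j\le k$, let $\tilde M_J(i,i+j)$ be the interpolant of $G_{J,j}$ on the product of the assigned cubes, evaluated at $(z_i,\dots,z_{i+j})$. All other entries of $\tilde M_J$ are zero. Gradients in this section are with respect to $z$, with the assigned cubes held fixed.

To control the error, define

$$E_{J,c}\triangleq e^{-L}\sum_{j\ge0}e^{jL/k}q^{d(j+1)}\sum_{\nu\in\mathcal N_c^{j+1}}G_{J,j}(\nu). \tag{4}$$

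This number does not depend on $z$, and takes only $O(|J||\mathcal N_c|)$ time to compute. Indeed, start with $\alpha(\nu)=q^d$ for $\nu\in\mathcal N_c$. For each $t\in J$ in order, update all entries simultaneously by

$$\alpha(\nu)\leftarrow(1-\pi_t)\alpha(\nu)p(x_t\mid\nu)+\pi_te^{L/k}q^d\sum_{\nu'}\alpha(\nu')p(x_t\mid\nu').$$

At the end, $E_{J,c}=e^{-L}\sum_\nu\alpha(\nu)$. We abbreviate $E_J\triangleq E_{J,c_J}$.

Finally, put

$$\Lambda\triangleq2Re^{L/k},\qquad S\triangleq1+\sum_t\big(\|T(x_t)-\nabla A(0)\|_1+d\Gamma\big),$$

and call $J$ *light* if $\sum_{t\in J}\pi_t\le1/\Lambda$. Since $S$ bounds $\sum_t\max_{\theta\in\Theta}\|\nabla\log p(x_t\mid\theta)\|_1$, we have

$$\|\nabla M_J(i,i')\|_1\le S\,M_J(i,i'),\qquad\|\nabla Z\|_1\le SZ. \tag{5}$$

**Proposition 6.** *(a) If $J$ is homogeneous, then for every $z\in\Theta^m$, each entry of $M_J-\tilde M_J$ has absolute value at most $E_J$ and gradient of $\ell_1$ norm at most $SE_J$.*

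*(b) If $J$ is light, then $\int E_{J,c}\,dx_J\le2Re^{-L}$ for every fixed $c\in\mathcal C$.*

*Proof.* (a) Let $c=c_J$. Suppose first that $j\le k$. By Proposition 4, $|G_{J,j}|\le e^{B(j+1)}f_J(c)$ on the relevant complex domain. Proposition 5 and (3) bound the errors in value and gradient by $e^{-L}f_J(c)$. This is at most $E_J$, because $\sum_jG_{J,j}(c,\dots,c)=f_J(c)$.

For $j>k$, apply the same interpolation to a single $f_I$ with $I\subseteq J$. It gives, for all $\theta\in\Theta$,

$$f_I(\theta)\le q^d\sum_{\nu\in\mathcal N_c}f_I(\nu),$$

where the extra entry $c$ absorbs the interpolation error. Using this on each of the $j+1$ pieces yields

$$G_{J,j}(\theta_0,\dots,\theta_j)\le q^{d(j+1)}\sum_{\nu\in\mathcal N_c^{j+1}}G_{J,j}(\nu)\le E_J,$$

since $e^{-L}e^{jL/k}\ge1$. The corresponding entry of $\tilde M_J$ is zero, and (5) bounds the gradient.

(b) For fixed $\nu$, the integral of $G_{J,j}(\nu)$ is the probability that $\xi_J$ has $j$ ones, which is at most $\Lambda^{-j}$. So the integral of (4) is at most

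$$e^{-L}R\sum_{j\ge0}(Re^{L/k}/\Lambda)^j=2Re^{-L}.\qquad∎$$

### 3.2 Combination of the blocks

Start with the maximal dyadic intervals, and halve any interval that is neither a singleton nor both light and homogeneous. Call the resulting intervals $J_1,\dots,J_N$ *blocks*. For a singleton, use $\tilde M_J=M_J$ and $E_J=0$ instead of the definitions above.

We index block quantities by $b$, and write $\mathbf 1$ for the all-ones $m\times m$ matrix. With absolute values taken entrywise, define

$$
\begin{aligned}
\hat Z&\triangleq(\tilde M_1\cdots\tilde M_N)(1,m),\qquad V_b\triangleq|\tilde M_b|+E_b\mathbf 1,\\
\Xi&\triangleq\sum_{b=1}^N\big(V_1\cdots V_{b-1}\,(E_b\mathbf 1)\,V_{b+1}\cdots V_N\big)(1,m).
\end{aligned}
$$

Each $V_b$ is a matrix with $k+1$ nonzero diagonals plus a rank-one matrix. So one forward and one backward pass compute $\hat Z$ and $\Xi$ in $O(Nmk)$ time, once the $\tilde M_b$ are known.

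We call an estimate *$\varepsilon$-accurate* if its logarithm has error at most $\varepsilon$ and the gradient of its logarithm has $\ell_1$ error at most $\varepsilon$. The next proposition shows that $\Xi$ certifies this property.

**Proposition 7.** *For every $x$ and $z$, if $\hat Z>0$ and $\Xi\le\varepsilon\hat Z/(8nS)$, then $\hat Z$ is an $\varepsilon$-accurate estimate of $Z$.*

*Proof.* We telescope:

$$Z-\hat Z=\sum_b\big(\tilde M_1\cdots\tilde M_{b-1}(M_{J_b}-\tilde M_b)M_{J_{b+1}}\cdots M_{J_N}\big)(1,m).$$

By Proposition 6(a), every factor is bounded entrywise in absolute value by the corresponding factor in $\Xi$. By the same proposition and (5), the gradient of each entry has norm at most $2S$ times that bound. There are at most $n$ factors, so

$$|Z-\hat Z|\le\Xi,\qquad\|\nabla Z-\nabla\hat Z\|_1\le2nS\,\Xi.$$

It follows that $|Z/\hat Z-1|\le\varepsilon/(8nS)$, and

$$\left\|\frac{\nabla\hat Z}{\hat Z}-\frac{\nabla Z}{Z}\right\|_1\le\frac{2nS\,\Xi}{\hat Z}+S\left|\frac Z{\hat Z}-1\right|\le\varepsilon.\qquad∎$$

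Only the following proposition uses the distribution of the data.

**Proposition 8.** *The constants $C_1,C_0$ can be chosen so that the following holds for all $z\in\Theta^m$ and $w$. If $x\sim P(\cdot\mid z,w)$, then with probability at least $1-3\delta/4$,*

$$N=O(m\Lambda\log n),\qquad S\le S_0,\qquad\Xi\le\frac{\varepsilon Z}{32nS_0},$$

*where $S_0=O(n\Gamma/\delta)$ does not depend on $x$ or $z$.*

*Proof.* We show that each claim fails with probability at most $\delta/4$.

*Number of blocks.* Condition on $\tau$. Let $I$ be a dyadic interval inside a segment with parameter $\theta$. For any coordinate $Y$ of $Y_I(\theta)$ and $u=\pm1/(\Gamma\sqrt{|I|})$, the Hessian bound gives

$$\log\mathbb E e^{uY}\le\Gamma|I|u^2/2\le1.$$

Hence $uY\le L+1$ except with probability $e^{-L}$. By a union bound, except with probability $4dne^{-L}\le\delta/4$, all such intervals satisfy $\|Y_I(\theta)\|=O(\Gamma L\sqrt{|I|})$.

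On this event, let $J$ be dyadic and inside that segment, and let $\hat\theta$ maximise $f_J$ on $\Theta$. Strong convexity and $f_J(\hat\theta)\ge f_J(\theta)$ imply $\|\hat\theta-\theta\|\le2\Gamma\|Y_J(\theta)\|/|J|$. Thus $\|c_J-\theta\|=O(\Gamma^2L/\sqrt{|J|})$. For dyadic $I\subseteq J$,

$$\|Y_I(c_J)\|\le\|Y_I(\theta)\|+\Gamma|I|\,\|c_J-\theta\|=O(\Gamma^3L\sqrt{|I|}).$$

So $J$ is homogeneous when $C_1$ is large enough. Among the dyadic intervals of any one length, at most $m$ meet two segments, and at most $m\Lambda$ are not light. Only these can be halved, which bounds $N$.

*Size of $S$.* The covariance of $T(x_t)$ under $\theta$ is $\nabla^2A(\theta)$. Hence $\mathbb ES=O(n\Gamma)$, and Markov's inequality gives $S_0$.

*Size of $\Xi$.* Both the blocks and their centres depend on the data. We remove this dependence by summing over all possibilities.

Put $\bar E_J\triangleq\sum_{c\in\mathcal C}E_{J,c}$. For a family $\mathcal F$ of disjoint light dyadic intervals, let $\Pi_{\mathcal F}$ be the product in (1) with $M_J$ replaced by $2\bar E_J\mathbf 1$ for every $J\in\mathcal F$. Proposition 6(a) gives $V_b\le M_{J_b}+2E_b\mathbf 1$. Expanding the definition of $\Xi$ therefore yields, for every $x$,

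$$\Xi\le n\sum_{\mathcal F\ne\emptyset}\Pi_{\mathcal F}(1,m).$$

The factors of $\Pi_{\mathcal F}$ depend on disjoint coordinates of $x$, so they can be integrated separately. The matrix $\int M_t\,dx_t$ has row sums at most $1$. By Proposition 6(b), the matrix $\int2\bar E_J\mathbf 1\,dx_J$ has row sums at most

$$\gamma\triangleq4m(n+1)^dRe^{-L}.$$

As $R=(\Gamma L)^{O(1)}$, a large $C_0$ makes $\gamma$ smaller than any prescribed fixed power of $\varepsilon\delta/(n\Gamma)$. Consequently,

$$\int\Xi\,dx\le n\big((1+\gamma)^{2n}-1\big)\le4n^2\gamma.$$

The density of $x$ is $Z/W_0\le nZ$. For $a=\varepsilon/(32nS_0)$ and large $C_0$, we conclude that

$$P(\Xi>aZ)\le n\int_{\Xi>aZ}Z\,dx\le\frac na\int\Xi\,dx\le\frac\delta4.\qquad∎$$

These propositions lead to the following algorithm.

> **Algorithm 2** (exponential families).
>
> *Preprocessing, given $x,m,w$.*
> 1. Compute $\pi_{1:n}$, $W_0$, $S$ and the blocks.
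> 2. For each non-singleton block $J$, compute its table and $E_J$.
>
> *Evaluation, given $z$.*
>
> 3. Compute the $\tilde M_b$, then $\hat Z$ and $\Xi$. If this uses more than $mn$ operations, stop and go to line 5.
> 4. If $\hat Z>0$ and $\Xi\le\varepsilon\hat Z/(8nS)$, return $\hat Z/W_0$.
> 5. Return the result of the exact recursion.
>
> The gradient is obtained by reverse-mode differentiation of the returned expression.

The *banded variant* uses Proposition 1 with $\beta=\varepsilon\delta/(32S_0)$. Before a block that starts at step $t$, it keeps only the coordinates in $\mathcal B_t$, and it computes only those rows of $\tilde M_b$. It returns the resulting value divided by $W_0$, without a test or a fallback.

**Theorem 9.** *There are a choice of $k$ and a factor*

$$F=\exp\Big(O\big(\sqrt{L\log(\Gamma L)}\big)\Big)$$

*such that preprocessing takes at most $nF$ time, and the following hold for all $z\in\Theta^m$ and $w$.*

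*(a) For every $x$, Algorithm 2 returns an $\varepsilon$-accurate estimate of $P(x\mid z,w)$ with evaluation time $O(mn)$. If $x\sim P(\cdot\mid z,w)$, the evaluation time is at most $m^2F$ with probability at least $1-\delta$.*

*(b) If $x\sim P(\cdot\mid z,w)$, then with probability at least $1-\delta$, the banded variant is $\varepsilon$-accurate and has evaluation time at most $m^{3/2}F$.*

*In particular, $F=n^{o(1)}$ whenever $\Gamma=n^{o(1)}$ and $\varepsilon,\delta\ge n^{-O(1)}$.*

*Proof.* The blocks have total length $n$, and each table has $(\Gamma L)^{O(k)}$ entries. So preprocessing takes $n(\Gamma L)^{O(k)}$ time. One entry of $\tilde M_b$ takes $(\Gamma L)^{O(k)}$ time to evaluate, and reverse-mode differentiation adds a constant factor. With $k=\lceil\sqrt{L/\log(\Gamma L)}\rceil$, the quantity $e^{L/k}(\Gamma L)^{O(k)}$ has the form claimed for $F$.

(a) Proposition 7 gives accuracy, and the limit in line 3 gives the worst-case time. On the event of Proposition 8, completing line 3 costs

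$$Nm(\Gamma L)^{O(k)}=m^2e^{L/k}(\Gamma L)^{O(k)}.$$

On that event, $\hat Z\ge Z-\Xi\ge Z/2$, so the test in line 4 succeeds. If line 3 is interrupted instead, then $mn$ is below the displayed cost, and line 5 obeys the same bound.

(b) The band has width $O(\sqrt{mL})$, which replaces one factor $m$ in the cost. Let $\hat Z'$ be the banded value of $\hat Z$. Let $Z'$ be the same banded product formed with the exact matrices $M_{J_b}$. Then $Z_{\mathcal B}\le Z'\le Z$.

As in Theorem 2, $Z'\ge(1-\varepsilon/(8S_0))Z$ except with probability $\delta/4$. Assume this and the event of Proposition 8. The conditioning argument in Theorem 2 shows that $Z'$ is $\varepsilon/4$-accurate for $Z$.

Restricting coordinates only removes terms from the bounds in the proof of Proposition 7. Those bounds therefore hold for $Z'$ and $\hat Z'$ with the same $\Xi$. Hence $\hat Z'\ge Z/2$ and $\Xi\le(\varepsilon/2)\hat Z'/(8nS)$. So $\hat Z'$ is $\varepsilon/2$-accurate for $Z'$, and the two errors add up to less than $\varepsilon$. ∎

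Taking $\delta=1/n$ in (a) gives expected evaluation time $O(m^2F)$. A constant $k$ is also useful. For fixed $\Gamma$, inverse-polynomial $\varepsilon,\delta$ and any fixed $a>0$, it gives preprocessing time $n\,\mathrm{polylog}(n)$, with evaluation times $O(m^2n^a)$ and $O(m^{3/2}n^a)$.

## 4 Posterior Inference

Theorem 9 bounds the time at the parameters that generated the data. An inference algorithm does not know these parameters. We now show that the bound also covers the points visited by HMC at stationarity.

Draw $z$ from a prior density, and then draw $x$ from the model. Let $\delta'$ be the prior probability that $z\notin\Theta^m$. Call a point *slow for $x$* if it is outside $\Theta^m$, where we use the exact recursion, or if Algorithm 2 takes more than $m^2F$ time there.

Draw $z^{(0)}$ from the posterior and $v^{(0)}$ from a standard normal distribution. Let $(z^{(l)},v^{(l)})$ be the leapfrog iterates for a fixed step size and any measurable force field, such as our approximate gradient. Write

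$$\mathcal H_l\triangleq-\log P(z^{(l)}\mid x,w)+\|v^{(l)}\|^2/2.$$

**Theorem 10.** *For every $l\ge0$ and $K\ge1$, the probability that $z^{(l)}$ is slow for $x$ and $\mathcal H_l-\mathcal H_0\le\log K$ is at most $K(\delta+\delta')$.*

*Proof.* The pair $(z^{(0)},x)$ has the law of $(z,x)$. By Theorem 9, the posterior mass of the slow points thus has expectation at most $\delta+\delta'$.

Fix $x$. A leapfrog step is a composition of shears, and hence a volume-preserving bijection. The density of the $l$-th iterate is therefore $e^{\mathcal H_l-\mathcal H_0}$ times the stationary density. On the event in question, this factor is at most $K$. Integrating over the slow points and then over $x$ proves the claim. ∎

If $\delta$ and $\delta'$ are sufficiently small inverse polynomials, then with high probability all evaluations along polynomially many leapfrog steps are fast, as long as the energy error stays $O(\log n)$.

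This covers the Gaussian model in the experiments of Lim et al., where the means have normal priors and the standard deviations have log-normal priors. For any inverse-polynomial $\delta'$, there is $\rho=\exp(O(\sqrt{\log n}))$ such that, with probability $1-\delta'$, all means lie in $[-\rho,\rho]$ and all standard deviations in $[1/\rho,\rho]$. In natural coordinates,

$$A(\theta)=-\theta_1^2/(4\theta_2)-\tfrac12\log(-2\theta_2).$$

So the enclosing box, rescaled to the unit square, has $\Gamma=\rho^{O(1)}=n^{o(1)}$.

## 5 Related Work and Conclusion

**Related work.** The model and the goal of differentiable marginalisation come from Lim et al. (2020). Equation (1) is the left-to-right hidden Markov formulation of Chib (1998). Luong, Rozenholc and Nuel (2012) had already used such a formulation to obtain exact $O(mn)$ recursions, and Titsias, Holmes and Yau (2016) treat more general constraints on the number of segments. Parallel scans (Hassan, Särkkä and García-Fernández 2021) reduce the depth of these computations but not their work. The pruned recursions of Fearnhead (2006) and Adams and MacKay (2007) address a different sum, in which independent segment parameters are integrated out as well.

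Several of our ingredients are familiar. Banded dynamic programming goes back to Sakoe and Chiba (1978). Davey and MacKay (2001) use it for insertion–deletion channels, and Ganesh and Sy (2020) analyse it for edit distance on such channels. The contribution of §2 is the bound for arbitrary weights and emissions, together with its optimality.

Tabulating short parameter sequences follows the Four Russians method (Arlazarov et al. 1970). Chebyshev interpolation on a hierarchy of cubes is used in fast multipole methods (Fong and Darve 2009), and Huggins, Adams and Broderick (2017) use polynomial data summaries for regression likelihoods. The recursion for (4) resembles the fixed-share update of Herbster and Warmuth (1998). We have not seen the resulting error certificate, or the time bounds of Theorem 9, in earlier work.

**Conclusion.** On data from the model, the cost of marginalising changepoints drops from $O(mn)$ to an optimal $O(n\sqrt m)$ at fixed accuracy. For exponential families, its dependence on $n$ drops to $n^{o(1)}$ after preprocessing, and accuracy can be guaranteed on every input. A poorly fitting model can cost Algorithm 2 its speed, but not its correctness. The results are asymptotic and count real operations. The factor $F$ is large at practical sizes, and we report no experiments. Theorem 9 differentiates only with respect to $z$, and we do not know whether its exponents of $m$ are optimal.

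## Appendix

### Proof of Proposition 1

Let $X$ be a sum of $N$ independent Bernoulli variables, with mean $\mu$ and variance $V$. We use two facts.

1. An integer $j$ with $|\mu-j|<1/(N+1)$ is a mode of $X$ (Darroch 1964).
2. The largest atom of $X$ is $\Theta((1+V)^{-1/2})$. The lower bound follows from Chebyshev's inequality. The upper bound follows from Fourier inversion and $|\mathbb Ee^{\mathrm iuX}|\le e^{-V(1-\cos u)}$.

Put $\mu(\lambda)=\sum_t\pi_t$, and let $w_*$ be the $(m-1)$-th largest of $w_1,\dots,w_{n-1}$. Then

$$\mu\big(1/(nw_*)\big)<m-1,\qquad\mu(2n^2/w_*)\ge m-1-1/(2n).$$

Between these two points, $0<\mu'\le n^2w_*$. So $O(\log n)$ bisection steps find $\lambda$ with $|\mu(\lambda)-(m-1)|\le1/(2n)$.

By the first fact, $m-1$ is a mode of $\sum_t\xi_t$, which takes $n$ values. Thus $W_0\ge1/n$. By the second, $W_0=\Omega((1+V)^{-1/2})$, where $V\le m$ is the variance of that sum. The number $W_0$ is a coefficient of the polynomial $\prod_t(1-\pi_t+\pi_tu)$. A product tree with fast polynomial multiplication computes it in $O(n\log^3n)$ time.

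Let $D_t=\sum_{u\le t}(\xi_u-\pi_u)$. Choose $t_*$ such that $\sum_{u<t_*}\xi_u$ and $\sum_{u>t_*}\xi_u$ both have variance at most $V/2$. The event $\mathcal A=\{\max_{t<t_*}|D_t|>y\}$ is independent of $\sum_{u\ge t_*}\xi_u$, whose variance is at least $V/2$. The second fact and the maximal form of Bernstein's inequality give

$$\Pr\Big(\mathcal A\Bigm|\sum_t\xi_t=m-1\Big)=O(\Pr(\mathcal A))=O\big(e^{-y^2/(2m+2y/3)}\big).$$

For $t\ge t_*$, the condition implies $|D_t|\le1+|\sum_{u>t}(\xi_u-\pi_u)|$, and the same argument applies in reverse time.

Put $\kappa=\log(1/\beta)$ and $r=C(\sqrt{m\kappa}+\kappa)$ for a large constant $C$. The intervals

$$\mathcal B_t=\Big\{i\in\{1,\dots,m\}:\Big|i-1-\sum_{u<t}\pi_u\Big|\le r\Big\}$$

then have the required coverage. Their size is at most $\min(m,2r+1)=O(\sqrt{m\kappa})$. ∎

### Proof of Proposition 5

Let $\mathcal I_a$ denote interpolation in coordinate $a$. Its norm for the supremum norm is the Lebesgue constant of the Chebyshev nodes, which is at most $1+(2/\pi)\log q\le q$. This proves the last claim.

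Cauchy's estimate gives $|\partial_a^qg|\le q!\,b/(2\sigma_a)^q$ on $K$. By the Lagrange remainder formula,

$$|(1-\mathcal I_a)g|\le2^{-q}b.$$

By Rolle's theorem, $\partial_a\mathcal I_ag$ interpolates $\partial_ag$ at $q-1$ points of each line in direction $a$. The same formula therefore gives

$$|\partial_a(1-\mathcal I_a)g|\le q2^{-q}b/\sigma.$$

The identity $1-\mathcal I_1\cdots\mathcal I_D=\sum_a\mathcal I_1\cdots\mathcal I_{a-1}(1-\mathcal I_a)$ bounds the total error by $Dq^{D-1}2^{-q}b$.

For a derivative, let $\mathcal I'$ be interpolation in all coordinates other than $a$. Then

$$\partial_a(1-\mathcal I'\mathcal I_a)g=(1-\mathcal I')\partial_ag+\mathcal I'\partial_a(1-\mathcal I_a)g.$$

When coordinate $a$ lies in its real side and the others range over their complex domains, $|\partial_ag|\le b/(2\sigma)$. Applying the bounds above to the two terms shows that their sum is at most $Dq^D2^{-q}b/\sigma$ in absolute value. Summing over $a$ completes the proof. ∎
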